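# Sharp Minimax Rates for Score-Entropy Discrete Diffusion

Claude

*Autonomous unpublished manuscript*

## Abstract

Score-entropy discrete diffusion (SEDD) generates samples by estimating ratios of neighboring probabilities. Suppose these ratios are at most $\zeta$ on a $d$-dimensional state space $\mathcal X$. For large sample sizes $n$, Cho and Wu placed the minimax score-entropy risk between $|\mathcal X|/n$ and $d\zeta|\mathcal X|\log n\log(n\zeta)/n$, and asked whether the gap in $\zeta$ can be closed.

We determine this risk up to numerical constants for every sample size, dimension, vocabulary size and $\zeta\ge2$, under both uniform and masking diffusion. For $n\ge|\mathcal X|$ it is $d\log(1+\zeta|\mathcal X|/n)$. We also determine the minimax aggregated score error up to numerical constants, for every sample size and early stopping time, under explicit conditions on the time grid. For a fixed vocabulary and stopping time, the aggregated rate is exponentially smaller in $d$ than the earlier bound, and it differs exponentially between the two diffusions.

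## 1 Introduction

A discrete diffusion model corrupts data with a continuous-time Markov chain (CTMC) and generates samples by approximately reversing that chain [CBD+22]. The reversal depends on the forward marginals $p_t$ through the *concrete scores* $p_t(y)/p_t(x)$. SEDD learns these scores under the score-entropy loss [LME24]. Guarantees for the resulting samplers [RCRY25, DHW26] have the form

$$
\mathrm{KL}(p_\delta\,\|\,p_{\rm output})\lesssim \mathcal E_{\rm init}+\mathcal E_{\rm dis}+\mathcal E_{\rm SE},
$$

where $\delta$ is the early stopping time. More computation reduces the initialization error $\mathcal E_{\rm init}$ and the discretization error $\mathcal E_{\rm dis}$. The aggregated score error $\mathcal E_{\rm SE}$ is limited by the data.

Cho and Wu [CW26] studied this limit on a state space of size $|\mathcal X|=v^d$. Let $\mathcal L_n(\zeta)$ be the minimax risk for a single score with ratios at most $\zeta$. Under conditions that include $n\ge\frac94|\mathcal X|$, they obtained

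$$
\frac{|\mathcal X|}{n}\lesssim\mathcal L_n(\zeta)\lesssim\frac{d\zeta|\mathcal X|\log n\log(n\zeta)}{n}. \tag{1}
$$

For a time horizon $T$, they deduced

$$
\mathbb E\,\mathcal E_{\rm SE}\lesssim\frac{vd|\mathcal X|(\log n)^2}{n}\Big(T+\log\frac1\delta\Big)\Big(1+\log v+\log\Big(1+\frac1\delta\Big)\Big). \tag{2}
$$

We replace both results with matching bounds.

- *A single score.* We find the order of $\mathcal L_n(\zeta)$ for all $n$. Neither side of (1) is sharp. Once $n\ge\zeta|\mathcal X|$, the lower bound improves by the factor $d\zeta$ and both logarithms disappear from the upper bound. This answers the question on $\zeta$ raised in the discussion of [CW26].
- *The aggregated error.* We show that its minimax value has the order of an explicit binomial expectation $\Psi_n(\delta)$. For vocabulary size $S$ and $n\ge S^d$, this order is $[(1+(S-1)e^{-2\delta})^d-1]/n$ for uniform diffusion and $[(1+(S-1)e^{-\delta})^d-1]/n$ for masking diffusion. The result also covers $n<S^d$ and identifies the exponential sample size at which the scores become learnable.

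### 1.1 Organization of the paper

Section 2 sets up the models. Section 3 states the results and relates them to earlier work, and Section 4 lists remaining questions. Deferred proofs are in Appendix A.

### 1.2 Notation

We write $[S]=\{1,\dots,S\}$ and take $S\ge2$ and $d,n\ge1$. The symbols $\lesssim,\gtrsim,\asymp$ hide numerical constants only. Let

$$
D(x,y)=x\log(x/y)-x+y,\qquad D(0,y)=y.
$$

This function is nonnegative, jointly convex and homogeneous of degree one, hence subadditive.

## 2 Preliminaries on discrete diffusion models

### 2.1 Forward and reverse CTMCs

The target $p_0$ is a distribution on $[S]^d$. The forward chain has rate matrix $Q$, transition kernel $K_t=e^{tQ}$ and marginals $p_t=p_0K_t$. Its coordinates evolve independently.

- **Uniform rate matrix.** Here $\mathcal X=[S]^d$ and $v=S$. A token jumps to each other value at rate $1/S$.
- **Absorbing rate matrix.** Here $\mathcal X=([S]\cup\{\mathsf{mask}\})^d$ and $v=S+1$. An unmasked token becomes masked at rate one.

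Thus $K_t$ keeps each token with probability $e^{-t}$, and otherwise resamples it uniformly or masks it. We call $y\to x$ an *edge* if $Q(y,x)>0$. In both models,

$$
\sum_{x:\,y\to x}Q(y,x)\le d\quad\text{for every }y,\qquad \sum_{y\to x}Q(y,x)\ge \frac{d|\mathcal X|}2. \tag{3}
$$

At forward time $t$, the reverse chain jumps from $x$ to $y$ at rate $Q(y,x)p_t(y)/p_t(x)$.

### 2.2 Score estimation and sampling

The score-entropy loss of a positive estimate $s$ is

$$
\mathcal L_{\rm SE}(s,p)=\sum_{y\to x}Q(y,x)\,D\big(p_y,\,s(y,x)p_x\big).
$$

A sampler uses a grid $0=t_0<\dots<t_N=T-\delta$, where $\delta>0$, with steps $h_k=t_{k+1}-t_k$. As in [CW26], its aggregated score error is

$$
\mathcal E_{\rm SE}=\sum_{k=0}^{N-1}h_k\,\mathcal L_{\rm SE}(s_{T-t_k},p_{T-t_k}).
$$

## 3 Main results

### 3.1 Minimax lower and upper bounds for a single score-entropy loss

Let $\mathcal P_\zeta$ be the set of distributions on $\mathcal X$ with $p_y\le\zeta p_x$ on every edge $y\to x$. For estimators based on $n$ i.i.d. draws from $p$, define

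$$
\mathcal L_n(\zeta)=\inf_s\sup_{p\in\mathcal P_\zeta}\mathbb E\,\mathcal L_{\rm SE}(s,p).
$$

By continuity, restricting to strictly positive $p$ leaves this value unchanged.

In the absorbing model, let $M_k=\sum_{l\ge k}\binom dlS^{d-l}$ count the states with at least $k$ masks. Set

$$
\mu_n=\begin{cases}
|\mathcal X|/n,& n\ge|\mathcal X|,\\
1,& n<|\mathcal X|,\ \text{uniform},\\
\max_{0\le k<d}\min\{(k+1)v/d,\ M_k/n\},& n<|\mathcal X|,\ \text{absorbing}.
\end{cases}
$$

In the last case $1/2\le\mu_n\le v$. The lower bound follows by taking $k=\lfloor d/v\rfloor$, for which $M_k\ge|\mathcal X|/2$ by fact (B2) of the appendix.

**Theorem 1.** *For both rate matrices, all $n,d,S$ and all $\zeta\ge2$,*

$$
\mathcal L_n(\zeta)\gtrsim d\log(1+\zeta\mu_n).
$$

The proof is in Appendix A.1. The hard distributions in [CW26] are nearly uniform. In ours, a constant fraction of the edges lead from a heavy state to a much lighter one. The light states are rarely observed, yet errors in their probabilities are charged at the weight of their heavy neighbors.

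The next estimator attains this rate without knowing $\zeta$. Let $N_x$ be the number of observations equal to $x$.

> **Algorithm 1: shrunken add-one ratios**
>
> 1. If $n\ge|\mathcal X|$, set $\mathcal Y=\mathcal X$. Otherwise, set $\mathcal Y=\varnothing$ in the uniform model. In the absorbing model with $n<|\mathcal X|$, let $\mathcal Y$ consist of the states whose number of masks $k$ satisfies $k<d$ and $(k+1)v/d>\mu_n$.
> 2. For each edge $y\to x$, return
> $$
> s(y,x)=\frac1{1+\mu_n}\times\begin{cases}(N_y+1)/(N_x+1),&y\in\mathcal Y,\\ 1,&y\notin\mathcal Y.\end{cases}
> $$

**Theorem 2.** *For every $\zeta\ge2$ and $p\in\mathcal P_\zeta$, Algorithm 1 satisfies*

$$
\mathbb E\,\mathcal L_{\rm SE}(s,p)\le7d\log(1+\zeta\mu_n).
$$

*Consequently, $\mathcal L_n(\zeta)\asymp d\log(1+\zeta\mu_n)$.*

The proof is in Appendix A.2.

### 3.2 The aggregated score-entropy loss

We now observe $Z_1,\dots,Z_n$ i.i.d. from an arbitrary $p_0$. Summing Theorem 2 over time does not give the right answer, because the marginals $p_t$ are much more constrained than their ratio bounds suggest.

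Let $u$ be uniform on $[S]^d$, and put $\alpha=e^{-\delta}$ and $\nu=uK_\delta$. For independent $Z\sim u$ and $X\sim\nu$, define

$$
\Lambda=\frac{K_\delta(Z,X)}{\nu(X)},\qquad \psi(y)=|y|\log\Big(1+\frac{|y|}n\Big),\qquad \Psi_n(\delta)=\mathbb E\,\psi(\Lambda-1).
$$

In the uniform model,

$$
\Lambda=a^Gb^{d-G},\qquad a=1+(S-1)\alpha,\quad b=1-\alpha,\quad G\sim{\rm Bin}(d,1/S).
$$

In the absorbing model, let $G\sim{\rm Bin}(d,\alpha)$ count the unmasked tokens. Given $G$, we have $\Lambda=S^G$ with probability $S^{-G}$, and $\Lambda=0$ otherwise. In that model, therefore,

$$
\Psi_n(\delta)\asymp\mathbb E\log\Big(1+\frac{S^G-1}{n}\Big). \tag{4}
$$

**Assumption 1.** $T\ge\delta+\log(2d)$, and $h_k\le(1-e^{-(T-t_{k+1})})/d$ for every $k$.

Neither condition involves $n$ or $S$. Our first lemma relates the aggregated error to distribution estimation at time $\delta$.

**Lemma 3.** *Let $p_0,q_0$ be distributions on $[S]^d$, with $q_t=q_0K_t$ strictly positive for $t>0$. Use the scores $s_t(y,x)=q_t(y)/q_t(x)$. On every grid,*

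$$
\mathcal E_{\rm SE}\le d\,(1+\max_kh_k)\,\mathrm{KL}(p_\delta\|q_\delta).
$$

*Under Assumption 1, $\mathcal E_{\rm SE}\asymp\mathrm{KL}(p_\delta\|q_\delta)$.*

**Lemma 4.** *There are a prior on $p_0$ and a $\sigma$-field $\mathcal F$ containing the data such that $\bar p_0=\mathbb E[p_0\mid\mathcal F]$ has full support and*

$$
\mathbb E\,\mathrm{KL}(p_\delta\|\bar p_\delta)\ge\Psi_n(\delta)/16.
$$

For the upper bound we use the scores of $\hat p_t=\hat p_0K_t$, with $\hat p_0$ as follows.

> **Algorithm 2: smoothing matched to the stopping time**
>
> *Uniform model.* Let $\Theta=d\min\{\alpha,S\alpha^2\}$. Set $B=0$ if $\Theta\le1/2$, and $B=10\,\mathbb E[\Lambda\min(\Lambda,n)]$ otherwise. Return
> $$\hat p_0(x)=\frac{N_x+BS^{-d}}{n+B}.$$
>
> *Absorbing model.* For a state $x$ with unmasked set $U$, put
> $$
> \tilde q(x)=\alpha^{|U|}(1-\alpha)^{d-|U|}\,\frac{1+\#\{i:(Z_i)_U=x_U\}}{n+S^{|U|}}.
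> $$
> Return a minimizer $\hat p_0$ of the convex function $q_0\mapsto\mathrm{KL}(q_0K_\delta\|\tilde q)$ over distributions on $[S]^d$.

**Lemma 5.** *Algorithm 2 has $\hat p_t>0$ for all $t>0$, and for every $p_0$,*

$$
\mathbb E\,\mathrm{KL}(p_\delta\|\hat p_\delta)\lesssim\Psi_n(\delta).
$$

These lemmas are proved in Appendices A.3–A.5. The uniform case of Lemma 5 is the main technical step.

**Theorem 6.** *For both rate matrices, all $n,d,S$ and all $\delta>0$, Assumption 1 implies*

$$
\inf_s\sup_{p_0}\mathbb E\,\mathcal E_{\rm SE}\ \asymp\ \inf_{\hat q}\sup_{p_0}\mathbb E\,\mathrm{KL}(p_\delta\|\hat q)\ \asymp\ \Psi_n(\delta).
$$

*The infima include randomized estimators, and Algorithm 2 attains both rates. On an arbitrary grid, it satisfies*

$$
\mathbb E\,\mathcal E_{\rm SE}\lesssim d\,(1+\max_kh_k)\,\Psi_n(\delta).
$$

*Proof.* Lemmas 3 and 5 give the upper bounds. For the lower bounds, use the prior of Lemma 4 and reveal $\mathcal F$ to the estimator. The Bayes estimate of $p_\delta$ under KL loss is $\bar p_\delta$.

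Up to a term free of $s$, the posterior expectation of $D(p_t(y),sp_t(x))$ is $s\bar p_t(x)-\bar p_t(y)\log s$. The Bayes scores are therefore those of $\bar p_t$. Lemmas 3 and 4 complete the proof. ∎

Since $\Lambda\le S^d$ and $\mathbb E|\Lambda-1|\le2$, we always have $\Psi_n(\delta)\le2\log(1+S^d/n)$. Under Assumption 1, this crude estimate already removes every factor multiplying $|\mathcal X|/n$ in (2). The full rate gives more.

**Corollary 7.** *Let $\mathcal E_n^*$ be the minimax aggregated error, under Assumption 1.*

*(a) If $n\ge S^d$, then*

$$
\mathcal E_n^*\asymp\frac1n\times\begin{cases}(1+(S-1)e^{-2\delta})^d-1,&\text{uniform},\\ (1+(S-1)e^{-\delta})^d-1,&\text{absorbing}.\end{cases}
$$

*(b) Fix $S$, $\delta$ and $\epsilon>0$. Let $I=[a\log a+(S-1)b\log b]/S$ in the uniform model and $I=\alpha\log S$ in the absorbing model. As $d\to\infty$, we have $\mathcal E_n^*\to0$ if $n\ge e^{d(I+\epsilon)}$, and $\mathcal E_n^*\to\infty$ if $n\le e^{d(I-\epsilon)}$.*

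*Proof.* In (a), $|\Lambda-1|\le n$, so $\Psi_n\asymp(\mathbb E\Lambda^2-1)/n$. The second moment factorizes over coordinates.

For (b), let $\mathbb E^*$ be expectation after reweighting by $\Lambda$, and put

$$
\Phi=\mathbb E\psi(\Lambda)=\mathbb E^*\log(1+\Lambda/n).
$$

The function $\psi$ is convex and $\psi(2y)\le4\psi(y)$. Hence

$$
\psi(y+y')\le2\psi(y)+2\psi(y'),\qquad \Phi\le2\Psi_n+\frac2n,\qquad\Psi_n\le2\Phi+\frac2n. \tag{5}
$$

Under $\mathbb E^*$, $\log\Lambda$ is a sum of $d$ bounded i.i.d. variables with mean $I$. Both claims follow from

$$
dI-\log n\le\Phi\le\theta^{-1}\mathbb E^*(\Lambda/n)^\theta,
$$

with $\theta\in(0,1]$ fixed and sufficiently small. ∎

### 3.3 Comparison with recent work on concrete score estimation

**Minimax score estimation.** The closest work is [CW26], whose losses and ratio class we use. That paper also argues informally that $|\mathcal X|/n$ is the aggregated rate up to logarithms. Corollary 7 shows that this needs qualification when estimators can use the clean samples. Early stopping reduces the base of the exponential. For masking diffusion, the relevant count is $S^d$ rather than $(S+1)^d$ even as $\delta\to0$.

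**Sparse targets.** Blunda, Farghly, Şimşekli and Durmus [BFSD26] obtain the optimal KL rate $l\log(eS^d/l)/n$ for $l$-sparse targets. They use the same family of mixtures as the uniform case of Algorithm 2, with a different weight. Yoon and Chakraborty [YC26] give guarantees for neural score estimators in terms of effective support size. These rates concern $p_0$, whose unrestricted KL risk has order $\log(1+S^d/n)$. They do not determine $\mathcal L_n(\zeta)$ or the dependence on $\delta$. Corollary 7(b) gives vanishing score error for every target at sample sizes exponentially smaller than $S^d$.

**Smoothed empirical measures.** The quantity $\Phi$ is familiar from soft covering [Hay06, Yas19]. The role of $\chi^2$-information, here $\mathbb E\Lambda^2-1$, appears for Gaussian smoothing in [GGNP20]. The KL bounds in these works put the smoothed empirical measure in the first argument. We need it in the second, where underestimation is costly, and we need constants uniform in $p_0,S,d,\delta$.

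**Borrowed techniques.** Add-one smoothing, Assouad's method and the entropy dissipation identity used in Lemma 3 are standard. Our leave-one-out bound is in the spirit of [FW02]. Inequality (12) was suggested by the maximum diversity theorem of Leinster and Meckes [LM16]. The density ratio bound behind (13) is a binomial analogue of the Poisson comparison of Dümbgen and Wellner [DW20]. We prove the versions we use.

## 4 Discussion

The ratio bound is an intrinsic cost of estimating a single score over $\mathcal P_\zeta$. Along a diffusion path, the error is instead governed by how much information survives to the stopping time.

We have not optimized the numerical constants, and some in Theorem 6 are very large. On grids violating Assumption 1, we prove only an upper bound. Theorem 6 also measures error relative to $p_\delta$, so it does not rank the two diffusions as estimators of $p_0$. A sharp rate accounting for both sparsity and early stopping remains to be found.

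## A Proofs of theoretical results

We use the following standard facts. Let $V$ be a sum of independent Bernoulli variables, with mean $m$ and variance $\sigma^2$.

- **(B1)** Its mass function is unimodal, with a mode within distance one of $m$ [Dar64]. Also, $\max_k\mathbb P(V=k)\lesssim(1+\sigma^2)^{-1/2}$ [BCV16].

If $V\sim{\rm Bin}(l,\theta)$, then in addition:

- **(B2)** $\mathbb P(V\ge\lfloor m\rfloor)\ge1/2$ [KB80].
- **(B3)** $\mathbb P(V\ge m)\ge1/4$ when $m\ge1/2$. This is [GM14] for $m>1$. Otherwise, use $\mathbb P(V\ge1)\ge1-e^{-m}$.
- **(B4)** If $\sigma\ge10$, then $\mathbb P(V\ge m+\sigma)\ge1/10$, by the Berry–Esseen theorem.
- **(B5)** For an integer $k$, Stirling's formula gives $\mathbb P(V=k)\gtrsim(1+\sigma^2)^{-1/2}$ if $k=m$, or if $\sigma\ge10$ and $|k-m|\le2$.
- **(B6)** $\mathbb E(V+1)^{-1}\le1/((l+1)\theta)$.

### A.1 Proof of Theorem 1

#### Step I: Heavy states next to light states

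Let $m=\min\{1,|\mathcal X|/n\}$. We first show, for both models, that

$$
\mathcal L_n(\zeta)\gtrsim d\log(1+\zeta m). \tag{6}
$$

A given edge enters a uniformly random subset of $\mathcal X$ from its complement with probability $1/4$. By (3), there is a set $A$ such that the edges from $A^c$ to $A$ have total rate at least $d|\mathcal X|/8$. Again by (3), $|A^c|\ge|\mathcal X|/8$.

Put $R=(1+\sqrt{\zeta m/32})^2$. Since $\zeta\ge2$, we have $R\le\zeta$. Set $w_y=1$ on $A^c$, and choose $w_x\in\{1/\zeta,R/\zeta\}$ independently and uniformly on $A$. Then $p=w/\|w\|_1$ belongs to $\mathcal P_\zeta$, and $|\mathcal X|/8\le\|w\|_1\le|\mathcal X|$.

Suppose $w,w'$ differ only at $x\in A$. Subadditivity of squared Hellinger distance gives

$$
\mathrm{TV}(p^{\otimes n},p'^{\otimes n})^2\le n\|\sqrt p-\sqrt{p'}\|_2^2
\le\frac{n\|\sqrt w-\sqrt{w'}\|_2^2}{\sqrt{\|w\|_1\|w'\|_1}}
\le\frac{8n(\sqrt R-1)^2}{\zeta|\mathcal X|}\le\frac14.
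$$

For an edge $y\to x$ with $y\notin A$, we have $D(p_y,sp_x)\ge D(1,sw_x)/|\mathcal X|$. Moreover,

$$
\inf_{z>0}\{D(1,z)+D(1,Rz)\}=\log\frac{(1+R)^2}{4R}\ge\log\Big(1+\frac{\zeta m}{128}\Big).
$$

The two sample distributions overlap in mass at least $1/2$. Hence the average of $\mathbb E D(p_y,sp_x)$ over the pair is at least $\log(1+\zeta m/128)/(4|\mathcal X|)$. Averaging over the other weights and summing over edges proves (6).

#### Step II: Sparse levels in the absorbing model

By (6), it remains to treat the absorbing model with $n<|\mathcal X|$ and $\mu=\mu_n\ge36$. Since $\log(1+\zeta\mu)\le\log(1+\zeta)+\log\mu$, it suffices to show $\mathcal L_n(\zeta)\gtrsim d\log\mu$.

Call the set of states with exactly $l$ masks *level $l$*. Put $k=\lceil\mu d/(2v)\rceil-1$. Then $0\le k<d/2$. Also, $k$ is at most the maximizing index in the definition of $\mu$, so $M_k\ge n\mu$.

For $l\ge k$, the ratio of the sizes of levels $l+1$ and $l$ is

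$$
\frac{d-l}{(l+1)S}\le\frac3\mu.
$$

Thus $M_{k+1}\le3M_k/\mu$, and level $k$ has size $L\ge M_k/2$. The integer $h=\lceil2M_k/\mu\rceil$ satisfies $2n\le h\le6L/\mu$ and $M_{k+1}\le2h$.

Choose a uniformly random $h$-subset $H$ of level $k$. Let $p$ be uniform on the union of $H$ and all higher levels. This support is closed under masking, so $p\in\mathcal P_\zeta$. Its size $Z=h+M_{k+1}\le3h$ is deterministic.

Suppose $o\le n$ distinct states of level $k$ are observed. Each unobserved state $y$ of that level lies in $H$ with posterior probability $\epsilon=(h-o)/(L-o)\le6/\mu$. The posterior loss on each of its $d-k$ outgoing edges is

$$
\frac{s-\epsilon-\epsilon\log s}{Z}\ge\frac{\epsilon\log(1/\epsilon)}Z.
$$

The total is at least

$$
\frac{(d-k)(h-o)}{Z}\log\frac\mu6\ge\frac d{24}\log\mu.\qquad∎
$$

### A.2 Proof of Theorem 2

Write $\mu=\mu_n$. The definition of $\mu$ ensures $|\mathcal Y|\le n\mu$. Edges with $p_x=0$ have $p_y=0$ and contribute nothing. On the other edges, size-biasing $N_y$ and applying (B6) gives

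$$
\mathbb E\frac{N_y}{N_x+1}=np_y\,\mathbb E\frac1{{\rm Bin}(n-1,p_x)+1}\le\frac{p_y}{p_x}.
$$

For $y\in\mathcal Y$, it follows that $\mathbb E[sp_x]\le p_y+1/(n(1+\mu))$. If $p_y>0$, Jensen's inequality and (B6) also give

$$
\mathbb E\log\frac{np_y}{N_y+1}\le0,\qquad
\mathbb E\log\frac{N_x+1}{np_x}\le\log\Big(1+\frac\zeta{np_y}\Big).
$$

Therefore

$$
\mathbb E D(p_y,sp_x)\le\frac1{n(1+\mu)}+p_y\log(1+\mu)+p_y\log\Big(1+\frac\zeta{np_y}\Big).
$$

By (3) and concavity, the edges starting in $\mathcal Y$ contribute at most

$$
d\Big[\frac\mu{1+\mu}+\log(1+\mu)+\log(1+\zeta\mu)\Big]\le3d\log(1+\zeta\mu).
$$

Other edges exist only if $n<|\mathcal X|$, in which case $\mu\ge1/2$. On these edges,

$$
D(p_y,sp_x)\le\frac{p_x}{1+\mu}+p_y\log\big(\zeta(1+\mu)\big).
$$

Their total rate into any state $x$ is at most $d\mu$. In the uniform model this holds because $\mu=1$. In the absorbing model, a state with $k+1$ masks has $(k+1)S$ incoming edges, and these start outside $\mathcal Y$ only if $(k+1)v\le d\mu$.

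The contribution of the remaining edges is thus at most $d+d\log(3\zeta\mu)\le4d\log(1+\zeta\mu)$, where we used $\zeta\mu\ge1$. ∎

### A.3 Proof of Lemma 3

By continuity, assume $p_0$ has full support. Write

$$
L(t)=\mathcal L_{\rm SE}(s_t,p_t),\quad F(t)=\mathrm{KL}(p_t\|q_t),\quad r_t(y,x)=\frac{p_t(y)}{p_t(x)},\quad\beta_t=\frac d{1-e^{-t}}.
$$

Every entry of the uniform token kernel is at least $(1-e^{-t})/S$. In the absorbing model, a token ends masked with probability at least $1-e^{-t}$. Considering one coordinate at a time, we obtain in both models

$$
\sum_{y:\,y\to x}Q(y,x)K_t(z,y)\le\beta_tK_t(z,x). \tag{7}
$$

#### Step I: Arbitrary grids

Let $P_x$ and $\widehat P_x$ be the laws of the state at time $t$ given state $x$ at time $t+h$, starting from $p_0$ and $q_0$ respectively. Then

$$
r_{t+h}(y,x)=\sum_{z:\,K_h(z,x)>0}P_x(z)\frac{K_h(z,y)}{K_h(z,x)}.
$$

The same formula with $\widehat P_x$ gives $s_{t+h}$. Subadditivity of $D$, (7) and the chain rule for KL yield

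$$
L(t+h)\le\beta_h\sum_xp_{t+h}(x)\,\mathrm{KL}(P_x\|\widehat P_x)=\beta_h\,[F(t)-F(t+h)].
$$

Since $h\beta_h\le d(1+h)$, the first claim follows by telescoping.

#### Step II: Grids satisfying Assumption 1

Put $g=p_t/q_t$ and $\xi_{yx}=g(x)/g(y)$. The forward equation gives

$$
-F'(t)=\sum_{y\to x}Q(y,x)p_t(y)D(1,\xi_{yx})=L(t).
$$

Between times $\delta$ and $T$, all tokens are resampled or masked with probability at least $1-de^{-(T-\delta)}\ge1/2$. Convexity then gives $F(T)\le F(\delta)/2$, so

$$
F(\delta)/2\le\int_\delta^TL(t)\,dt\le F(\delta).
$$

It remains to prove $|L'|\le9\beta_tL$, since $L$ then varies by a factor of at most $e^9$ on each grid interval.

In the absorbing model, each edge contributes a nonnegative constant times $e^{-kt}(1-e^{-t})^{d-k}$, where $k$ counts the unmasked tokens of $y$. Hence $|L'|\le\beta_tL$.

In the uniform model, define

$$
\ell(y)=\sum_{x:\,y\to x}Q(y,x)D(1,\xi_{yx}),\qquad
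\Delta(x)=\partial_t\log g(x)=\sum_{y:\,y\to x}Q(y,x)(r_t-s_t)(y,x).
$$

By (7), $|\partial_t\log p_t|\le\beta_t$ and $|\Delta|\le\beta_t$. Cauchy–Schwarz, (7) and the inequality $(r-s)^2\le2(r+s)D(r,s)$ give

$$
\sum_xp_t(x)\Delta(x)^2\le4\beta_tL.
$$

Differentiating $L=\sum_yp_t(y)\ell(y)$ and using $p_t(y)(\xi_{yx}-1)=p_t(x)(s_t-r_t)(y,x)$, we find

$$
L'=\sum_y\ell(y)\,\partial_tp_t(y)-\sum_xp_t(x)\Delta(x)^2-\sum_{y\to x}Q(y,x)p_t(y)\Delta(y)(\xi_{yx}-1).
$$

The first two sums have absolute values at most $\beta_tL$ and $4\beta_tL$. Since $|\xi-1|\le D(1,\xi)+\sqrt{2D(1,\xi)}$, the last has absolute value at most

$$
\beta_tL+\sqrt{4\beta_tL\cdot2dL}\le4\beta_tL.\qquad∎
$$

### A.4 Proof of Lemma 4

Let $p_0$ be the empirical distribution of $2n$ independent uniform points $\xi_1,\dots,\xi_{2n}\in[S]^d$. The data are obtained by drawing $n$ uniform indices. Reveal these indices, extend them by a fixed rule to a set of $n$ distinct indices, and reveal the corresponding points. This defines $\mathcal F$.

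By symmetry, we may take the revealed points to be the first $n$. Then $\bar p_0$ is the equal mixture of their empirical distribution and $u$, so it has full support.

Fix $x$. For $i>n$, put

$$
y_i=\frac1{2n}\Big(\frac{K_\delta(\xi_i,x)}{\nu(x)}-1\Big),\qquad Y=\sum_{i>n}y_i\ge-\frac12.
$$

The $y_i$ are independent and centered. Averaging out the revealed points by joint convexity gives

$$
\frac{\mathbb E D(p_\delta(x),\bar p_\delta(x))}{\nu(x)}\ge\mathbb E D(1+Y,1)\ge\frac14\mathbb E[Y\log(1+Y)].
$$

The second inequality holds pointwise for $Y\ge-1/2$. Since $\mathbb E[y_i\log(1+Y-y_i)]=0$, Jensen's inequality conditional on $y_i$ gives

$$
\mathbb E[y_i\log(1+Y)]=\mathbb E\int_0^1\frac{y_i^2\,d\theta}{1+(Y-y_i)+\theta y_i}\ge\mathbb E[y_i\log(1+y_i)].
$$

Finally,

$$
y_i\log(1+y_i)\ge|y_i|\log(1+|y_i|)\ge\frac{\psi(2ny_i)}{4n}.
$$

Sum over $i>n$, and then over $x$ with weights $\nu(x)$. ∎

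### A.5 Proof of Lemma 5

In the absorbing model, Jensen's inequality and (B6), applied to each marginal of $p_0$, give

$$
\mathbb E\,\mathrm{KL}(p_\delta\|\tilde q)\le\mathbb E\log\frac{n+S^G}{n+1}\lesssim\Psi_n(\delta),
$$

where the last step is (4). If $q^*$ minimizes $\mathrm{KL}(\cdot\|\tilde q)$ over a closed convex set, then $\mathrm{KL}(p\|q^*)\le\mathrm{KL}(p\|\tilde q)$ for every $p$ in that set [Csi75]. This transfers the bound to $\hat p_\delta$. Taking $p=\nu$ shows that $\hat p_\delta>0$, so $\hat p_0$ has full support.

The rest of the proof concerns the uniform model, where positivity is automatic. Let $J(z,x)$ count the coordinates on which $z$ and $x$ agree. With $\Lambda_j=a^jb^{d-j}$, we have $S^dK_\delta(z,x)=\Lambda_{J(z,x)}$. Write $\mathcal R=\mathbb E\,\mathrm{KL}(p_\delta\|\hat p_\delta)$.

#### Step I: A leave-one-out bound

Draw an extra observation $Z_0\sim p_0$ and an independent uniform state $x$. Put

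$$
f_i=\Lambda_{J(Z_i,x)},\qquad\hat f=\frac1n\sum_{i=1}^nf_i,\qquad\bar f=\frac1{n+1}\sum_{i=0}^nf_i.
$$

Given $x$, the mean of $\bar f$ is $S^dp_\delta(x)$. Convexity of $y\log y$ and exchangeability therefore give

$$
\mathcal R\le\mathbb E\Big[f_0\log\frac{(n+B)\bar f}{n\hat f+B}\Big]. \tag{8}
$$

We also need

$$
n\Psi_n\gtrsim\min\{1,\Theta\}. \tag{9}
$$

To see this, note that $n\psi(y)\ge|y|\log(1+|y|)\gtrsim(\sqrt{1+y}-1)^2$ for $y\ge-1$. By independence of the coordinates, $\mathbb E(\sqrt\Lambda-1)^2=2[1-(1-\epsilon)^d]$, where

$$
\epsilon\ge\frac{(\sqrt a-1)^2}{2S}\gtrsim\min\{\alpha,S\alpha^2\}.
$$

#### Step II: The case $\Theta\le1/2$

Here $B=0$. We have $\mathbb E[\hat f\log(\bar f/\hat f)]\le\mathbb E(\bar f-\hat f)=0$ and

$$
|\log(\bar f/\hat f)|\le\log\Big(1+\frac{|f_0-\hat f|}{n\hat f}\Big).
$$

Thus (8), followed by convexity of $w\mapsto w\psi(f_0/w-1)$, gives

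$$
\mathcal R\le\mathbb E[\hat f\,\psi(f_0/\hat f-1)]\le\mathbb E[f_1\psi(f_0/f_1-1)].
$$

If $d\alpha\le1/2$, then $f_1\ge b^d\ge1/2$. Each $f_i$ has the law of $\Lambda$, so (5) gives $\mathcal R\le2\mathbb E\psi(f_0-f_1)\le8\Psi_n$.

Otherwise $\Theta=dS\alpha^2$ and $S\alpha<1$. The $\chi^2$-divergence between two rows of the token kernel is at most $S\alpha^2(1/a+1/b)\le3S\alpha^2$. Using $\psi(y)\le y^2/n$ and (9),

$$
\mathcal R\le\frac{(1+3S\alpha^2)^d-1}{n}\lesssim\frac\Theta n\lesssim\Psi_n.
$$

#### Step III: Reduction to unusually many agreements

From now on $\Theta>1/2$. By (5) and (9), it suffices to show $\mathcal R\lesssim\Phi$.

Draw $X\sim K_\delta(Z_0,\cdot)$ and put $W=\sum_{i=1}^n\Lambda_{J(Z_i,X)}$. The variable $J=J(Z_0,X)$ is independent of $(Z_0,\dots,Z_n)$ and has law ${\rm Bin}(d,\pi)$, where $\pi=a/S$. Write

$$
\sigma^2=d\pi(1-\pi),\qquad\kappa_j=\min(\Lambda_j,n).
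$$

Then $\Phi=\mathbb E\log(1+\Lambda_J/n)$ and $B=10\,\mathbb E\kappa_J\le15n\Phi$. From (8),

$$
\mathcal R\le\frac Bn+\mathbb E\log\frac{W+\Lambda_J}{W+B}\le16\Phi+\mathbb E\log\frac{W+\kappa_J}{W+B}. \tag{10}
$$

Only indices in $\mathcal J=\{j:\kappa_j>B\}$ contribute positively. Fix $j\in\mathcal J$ and set $r=j-d\pi$. We claim that

$$
r\ge\tfrac12,\qquad\sigma\le20r,\qquad\log(\kappa_j/B)\le9r\log a. \tag{11}
$$

Since $B\ge10\kappa_j\mathbb P(J\ge j)$, we have $\mathbb P(J\ge j)<1/10$. By (B2), $r>0$. If $r<1/2$, then $j=\lceil d\pi\rceil$ and $d\pi>1/2$, which contradicts (B3). The bound on $\sigma$ follows from (B4) when $\sigma\ge10$, and from $r\ge1/2$ otherwise.

For the last bound, first let $\alpha\le1/2$. Then $a^2b\ge1$, and (B2) gives

$$
\kappa_j/B\le\kappa_j/\kappa_{\lfloor d\pi\rfloor}\le(a/b)^{r+1}\le a^{9r}.
$$

Now let $\alpha>1/2$, so that $\pi>1/2$. Require the first $k=\lceil r/(1-\pi)\rceil\le d$ coordinates to agree, and apply (B2) to the others. Since $\log(1/\pi)\le2(1-\pi)$, this gives

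$$
\mathbb P(J\ge j)\ge\pi^k/2\ge e^{-2r}/4.
$$

Hence $\log(\kappa_j/B)\le2r\le9r\log a$, which proves (11).

Define $\eta=\alpha/\pi=1-b/a$ and $\Gamma_j=1+\eta\sigma^2/r$. Direct calculation and (11) give

$$
\eta\le\min\{1,\log(a/b),2\log a\},\qquad
1+\frac{d\min(\alpha,1-\alpha)}r\le4\Gamma_j\lesssim1+r\log a.
$$

#### Step IV: An inverse moment from exchangeability

We must show that $W$ is rarely small given $J=j$. To do so, we compare it with sums of exchangeable terms.

Put $\pi'=j/d$, and define $\gamma\in(0,1)$ by

$$
\gamma\pi'+(1-\gamma)/S=\pi.
$$

Then $1/(1-\gamma)\le1+d\alpha/r$ and $(1-\gamma)j\ge r$.

Given $z$, let $Y$ be uniform on $\{y:J(z,y)=j\}$. For $U\subseteq[d]$, define

$$
H_U(z,x)=S^{|U|}\,\mathbb P(Y_U=x_U),\qquad\Sigma_U(x)=\sum_{i=0}^nH_U(Z_i,x).
$$

Both depend on $x$ only through $x_U$. Given $J=j$ and $Z_0=z$, the state $X$ has the law of $Y$. With the convention $0/0=0$, exchangeability gives

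$$
\mathbb E\Big[\frac1{\Sigma_U(X)}\,\Big|\,J=j\Big]
=\sum_{x_U}S^{-|U|}\,\mathbb E\frac{H_U(Z_0,x)}{\Sigma_U(x)}\le\frac1{n+1}. \tag{12}
$$

Now let $U$ contain each coordinate independently with probability $\gamma$. Put $m_j=a^{-r/4}\Lambda_j$. Steps V and VI prove, for a numerical constant $C$, that

$$
\mathbb E_UH_U(z,x)\le C\Gamma_j\Lambda_{J(z,x)}\qquad\text{for all }z,x, \tag{13}
$$

and

$$
\mathbb P_U\big(H_U(z,x)\le Cm_j\big)\ge\tfrac18\qquad\text{when }J(z,x)=j. \tag{14}
$$

Apply Cauchy–Schwarz on the event in (14), with $(z,x)=(Z_0,X)$, and use (13) for the terms $i\ge1$. This yields

$$
\frac1{64}\le C(m_j+\Gamma_jW)\,\mathbb E_U\frac1{\Sigma_U(X)}.
$$

Together with (12), we obtain

$$
\mathbb E\Big[\frac1{m_j+\Gamma_jW}\,\Big|\,J=j\Big]\lesssim\frac1n. \tag{15}
$$

#### Step V: Proof of (13)

Resample the coordinates of $Y$ outside $U$ uniformly. The result has law $S^{-d}\mathbb E_UH_U(z,\cdot)$. Let $J'$ count its agreements with $z$. Both this law and $K_\delta(z,\cdot)$ are uniform on Hamming spheres around $z$. It therefore suffices to show

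$$
\rho(k):=\frac{\mathbb P(J'=k)}{\mathbb P(J=k)}\lesssim\Gamma_j,\qquad 0\le k\le d.
$$

The variable $J'$ is a sum of independent Bernoulli variables with parameters $\theta_i$. Of these, $j$ equal $\theta_+=\gamma+(1-\gamma)/S$, and the others equal $\theta_-=(1-\gamma)/S$. Its mean is $d\pi$. Its variance $\sigma'^2$ satisfies

$$
\frac{\sigma'^2}{\sigma^2}=1-\gamma\cdot\frac{\gamma\pi'}\pi\cdot\frac{1-\pi'}{1-\pi}
\ge\max\Big\{1-\gamma,\frac r{d(1-\pi)}\Big\}\ge\frac1{4\Gamma_j},
$$

because each of the three factors is at most one.

Suppose $\sigma<10$. A union bound and Maclaurin's inequality give $\mathbb P(J'=k)\le\binom dk\pi^k$. Applying the same argument to failures, we conclude that

$$
\rho(k)\le\max(\pi,1-\pi)^{-d}\le e^{4\sigma^2}\lesssim1.
$$

Suppose instead that $\sigma\ge10$. If $j=d$, then $\theta_+=\pi$ and $\rho\equiv1$. Otherwise, let $J'_{-i}$ omit the $i$th summand, and let $J''$ omit one summand of each type. The sign of $\rho(k+1)-\rho(k)$ is that of

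$$
\begin{aligned}
&(k+1)(1-\pi)\mathbb P(J'=k+1)-(d-k)\pi\,\mathbb P(J'=k)\\
&\qquad=\sum_i(\theta_i-\pi)\mathbb P(J'_{-i}=k)\\
&\qquad=j(\theta_+-\pi)\gamma\,\big[\mathbb P(J''=k)-\mathbb P(J''=k-1)\big].
\end{aligned}
$$

Thus $\rho$ is maximized at one plus a mode of $J''$. Since $\mathbb EJ''=d\pi-\theta_+-\theta_-$, fact (B1) places this point within distance two of $d\pi$. By (B1) and (B5), $\max\rho\lesssim\sigma/\sigma'\lesssim\Gamma_j$.

#### Step VI: Proof of (14)

Put $a'=S\pi'$ and $b'=S(1-\pi')/(S-1)$. Then

$$
a=\gamma a'+1-\gamma,\qquad b=\gamma b'+1-\gamma.
$$

Let $u_1\sim{\rm Bin}(j,\gamma)$ and $u_2\sim{\rm Bin}(d-j,\gamma)$ count the coordinates in $U$ on which $z,x$ agree and disagree, respectively.

We can generate $Y$ by letting each coordinate agree with $z$ independently with probability $\pi'$, choosing uniformly among the other tokens otherwise, and conditioning on $j$ agreements. Hence

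$$
H_U(z,x)=a'^{\,u_1}b'^{\,u_2}R_U,\qquad
R_U=\frac{\mathbb P({\rm Bin}(d-|U|,\pi')=j-u_1)}{\mathbb P({\rm Bin}(d,\pi')=j)}.
$$

Write $\omega=\pi'(1-\pi')$. By (B1) and (B5),

$$
R_U^2\lesssim\frac{1+d\omega}{1+(d-|U|)\omega}\le\min\Big\{1+d\omega,\ \frac{1+d}{1+d-|U|}\Big\}.
$$

If $\alpha\le1/2$, (B6) gives $\mathbb ER_U^2\lesssim1/(1-\gamma)\le4\Gamma_j$. If $\alpha>1/2$, then $d\omega\le\sigma^2\le400r^2$ and $a\ge3/2$. In both cases,

$$
\mathbb ER_U\lesssim1+r\log a.
$$

Since $(1-\gamma)j\ge1/2$, fact (B3) applied to $j-u_1$ gives $\mathbb P(u_1\le\gamma j)\ge1/4$. Also, $\mathbb E\,b'^{\,u_2}=b^{d-j}$. By Markov's inequality, each of $b'^{\,u_2}$ and $R_U$ exceeds sixteen times its mean with probability at most $1/16$. So, with probability at least $1/8$,

$$
H_U(z,x)\lesssim(1+r\log a)\,a'^{\,\gamma j}\,b^{d-j}.
$$

The function $y\mapsto\sqrt y\log y/(y-1)$ decreases on $(1,\infty)$, because it equals $w/\sinh w$ at $y=e^{2w}$. Using $\gamma=(a-1)/(a'-1)$ and $a/a'=1-r/j$, we get

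$$
\gamma j\log a'\le j\sqrt{a/a'}\,\log a\le(j-r/2)\log a.
$$

On the same event, therefore,

$$
H_U(z,x)\lesssim(1+r\log a)\,a^{-r/2}\Lambda_j\lesssim m_j.
$$

#### Step VII: Summing over the number of agreements

On the event $\Gamma_jW\ge m_j$,

$$
\log\frac{W+\kappa_j}{W+B}\le\log\Big(1+\frac{2\Gamma_j\Lambda_j}{m_j+\Gamma_jW}\Big).
$$

By (15), the complementary event has conditional probability $\lesssim\min\{1,m_j/n\}$. On that event, the left side is at most $9r\log a$ by (11).

For all $w,y\ge0$, we have $w\min\{1,ye^{-w/4}\}\lesssim\log(1+y)$. Use this with $w=r\log a$ and $y=\Lambda_j/n$ on the complementary event. Use Jensen's inequality and (15) on the first event. The result is

$$
\mathbb E\Big[\log\frac{W+\kappa_j}{W+B}\,\Big|\,J=j\Big]\lesssim\log\Big(1+\frac{\Gamma_j\Lambda_j}n\Big). \tag{16}
$$

It remains to absorb $\Gamma_j$. Put $h=\lfloor\sigma^2/(400r)\rfloor$, which is at most $r$ by (11). Then

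$$
\Gamma_j\le401(1+\eta h)\le401(a/b)^h.
$$

If $h\ge1$, then for $j\le k<j+2h$,

$$
\frac{\mathbb P(J=k+1)}{\mathbb P(J=k)}
=1-\frac{k+1-d\pi-\pi}{(k+1)(1-\pi)}\ge1-\frac{3r}{\sigma^2}\ge1-\frac1{2h}.
$$

By induction, all these probabilities are positive. Multiplying $h$ consecutive ratios gives $\mathbb P(J=k)\le2\,\mathbb P(J=k+h)$ for $j\le k<j+h$. Consequently,

$$
\mathbb P(J\ge j)\le3\,\mathbb P(J\ge j+h),\qquad\Gamma_j\Lambda_j\le401\Lambda_{j+h}.
$$

Both inequalities also hold when $h=0$.

Given $y>0$, apply them to the smallest $j\in\mathcal J$ with $\Gamma_j\Lambda_j>y$, if one exists. Since $\Lambda_j$ increases in $j$,

$$
\mathbb P(J\in\mathcal J,\ \Gamma_J\Lambda_J>y)\le3\,\mathbb P(401\Lambda_J>y).
$$

Integrating this tail bound and using (10) and (16), we conclude that

$$
\mathcal R\lesssim\Phi+\mathbb E\log(1+401\Lambda_J/n)\lesssim\Phi\lesssim\Psi_n(\delta).\qquad∎
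$$
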